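# The Sample Complexity of High-Dimensional Independence Testing via Marginal Distance Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many observations are needed to detect dependence between $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ from the sizes of their marginal rank distance correlations $D_{st}$. The minimax sample size solves $\sum_{s,t}(e^{nD_{st}}-1)=\sqrt{pq}$ when each vector has independent coordinates, and solves the same equation with $pq$ on the right when the coordinates are unrestricted. One test attains both rates, for every sparsity and every mixture of signal strengths. It is valid in finite samples, uses no permutations, and requires no moment condition and no relation between $n$, $p$ and $q$. In contrast, tests that combine the maximum and average distance correlations can need exponentially more observations.

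**Keywords:** unbiased distance covariance, minimax testing, marginal dependence

## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$, be independent copies of a random pair $(X,Y)$ with law $F_{XY}$. We wish to test
$$H_0:F_{XY}=F_XF_Y\qquad\text{against}\qquad H_A:F_{XY}\ne F_XF_Y .$$
Distance correlation [2, 3] and its kernel counterpart [4, 5] detect every alternative in fixed dimension. In high dimension they may see only linear dependence, which has led to tests that aggregate the $pq$ coordinate pairs [6, 7].

Shen and Dong [1] compared the maximum and the average of the marginal distance correlations through $\delta(X,Y)$, the number of dependent coordinate pairs. They found that the maximum suits small $\delta(X,Y)$ and the average suits large $\delta(X,Y)$, and they proposed chi-square calibrations under independent coordinates. Their comparison raises a more basic question. How much marginal dependence does *any* test need, and can one permutation-free test always succeed with that amount?

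In this paper we answer both parts. Write $D_{st}$ for the rank distance correlation between $X^s$ and $Y^t$. Given the sizes of the $D_{st}$, but not their locations or the form of the dependence, the minimax sample size is within constant factors of the solution $n$ of
$$\sum_{s,t}\big(e^{nD_{st}}-1\big)=\begin{cases}\sqrt{pq}&\text{for independent coordinates within }X\text{ and within }Y,\\ pq&\text{for arbitrary coordinates.}\end{cases}$$
For $\delta$ dependent pairs of strength $\rho$, the two sample sizes are
$$\frac1\rho\log\Big(1+\frac{\sqrt{pq}}{\delta}\Big)\qquad\text{and}\qquad\frac1\rho\log\Big(1+\frac{pq}{\delta}\Big).$$
We construct a test that attains these rates without knowing which case holds, and prove matching lower bounds. The results are non-asymptotic and cover dimensions with $\log(pq)$ far larger than $n$. Proofs are collected in the appendix.

## 2 Background

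### Distance Correlation

Take $m\ge4$ observations and their distance matrix. Its *U-centered* version [3] is its orthogonal projection onto the space $\mathcal U_m$ of symmetric matrices with zero diagonal and zero row sums. This space has dimension $\nu=m(m-3)/2$. The unbiased distance covariance of two samples is the inner product
$$\langle\mathbf A,\mathbf B\rangle=\frac1{m(m-3)}\sum_{i\ne j}\mathbf A_{ij}\mathbf B_{ij}$$
of their U-centered matrices. The unbiased distance correlation is the corresponding cosine, taken to be zero if either matrix vanishes. As in [1], no square root is taken. The statistics $\mathrm{MDcor}_n$ and $\mathrm{ADcor}_n$ of [1] are the maximum and the average of this correlation over all coordinate pairs.

### Choice of Metric

We allow any semimetric of negative type that is bounded by $1/2$, and let it depend measurably on a reference value $u$. Thus coordinate $s$ of $X$ carries
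$$d_s(x,x';u)=\tfrac12\|\phi_s(x;u)-\phi_s(x';u)\|^2\le\tfrac12,$$
where $\phi_s$ takes values in a separable Hilbert space. Its centered kernel is
$$a_s(x,x';u)=\big\langle\phi_s(x;u)-\mathbb E\phi_s(X^s;u),\ \phi_s(x';u)-\mathbb E\phi_s(X^s;u)\big\rangle .$$
This kernel is positive semidefinite, is bounded by $1$ in absolute value, and has mean zero in each of its first two arguments. Define $b_t$ in the same way for $Y^t$. The marginal distance covariance is
$$V_{st}=\mathbb E\big[a_s(X^s,X'^s;U^s)\,b_t(Y^t,Y'^t;U'^t)\big]\in[0,1],$$
where $(X,Y)$, $(X',Y')\sim F_{XY}$, $U\sim F_X$ and $U'\sim F_Y$ are independent.

Two examples need no reference value: the Gaussian kernel, with $d=(1-e^{-(x-x')^2/\sigma^2})/2$, and half the Euclidean distance on $[0,1]$. Our main example is the *rank metric*
$$d(x,x';u)=\tfrac12\big|1\{u\le x\}-1\{u\le x'\}\big|,$$
which applies to every distribution. For continuous marginals it gives
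$$D_{st}:=90\,V_{st}=90\iint(F_{X^sY^t}-F_{X^s}F_{Y^t})^2\,dF_{X^s}\,dF_{Y^t}.$$
This is the Blum–Kiefer–Rosenblatt coefficient [8]. It equals the Euclidean distance correlation of $F_{X^s}(X^s)$ and $F_{Y^t}(Y^t)$, and it vanishes exactly when the pair is independent.

### Existing Optimality Results

Maxima of rank correlations are rate optimal against a single dependent pair [9, 10]. Wang, Liu and Feng [10] combine a maximum with a sum, under weak dependence and growth conditions on $pq$. Unbiased estimates of power sums of fixed order interpolate between these two statistics [11, 12]. Recent work treats rank power sums with $\log p=o(n^{1/3})$ [13] and the bootstrap for growing orders [14].

For lower bounds, Ramdas, Isenberg, Singh and Wasserman [15], following Cai and Ma [16], showed that Gaussian vectors require $n\gtrsim\sqrt{pq}/\|\Sigma_{XY}\|_F^2$ when $(p+q)/n$ is bounded. They asked for matching upper bounds, for bounds under sparsity, and for nonlinear versions. Row-sparse covariance alternatives in spectral norm are treated in [17]. The special case of mutually independent matched pairs with a known law is the database correlation problem [18, 19].

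In the Gaussian sequence model with $d$ independent entries and $\delta$ signals, the squared signal size needed for detection is known to be of order $\log(1+\sqrt d/\delta)$ [20, 21]. That theory suggests our first rate but does not imply it. Here the $pq$ statistics are built from only $n(p+q)$ numbers, their laws are unknown, and their joint behavior under the alternative is not specified.

## 3 Main Results

### 3.1 Exponential Distance Covariance

Let $\mathcal K_n$ be the set of $k\in\{1,2,4,8,\dots\}$ for which $m=\lfloor n/(3(2k-1))\rfloor$ is at least $4$. For $k\in\mathcal K_n$, form $2k-1$ disjoint blocks of $3m$ observations.

In each block, the first $m$ observations are the *main* ones. The $x$-parts of the next $m$ and the $y$-parts of the last $m$ supply reference values, and each coordinate's metric is averaged over its $m$ reference values. Let $\mathbf A_s^b$ and $\mathbf B_t^b$ be the resulting U-centered matrices of the main observations in block $b$.

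Define
$$\Psi_k(w_1,\dots,w_{2k-1})=\sum_{I\subseteq[2k-1],\ |I|\ge k}\ \prod_{b\in I}w_b ,\qquad W_{st}^b=\frac m{20}\langle\mathbf A_s^b,\mathbf B_t^b\rangle .$$
The *exponential distance covariance* of order $k$ is
$$T_k=\sum_{s,t}\Psi_k\big(W_{st}^1,\dots,W_{st}^{2k-1}\big).$$

Thus $T_1$ is a multiple of the average distance covariance. In general, $\Psi_k$ is the product $\prod_b(1+w_b)$ with the terms of degree below $k$ removed. Products of unbiased estimates also underlie [11, 12]. The particular choice $\Psi_k$ is what lets us handle every order under arbitrary dependence: multilinearity controls the weak pairs, while positivity of $\prod_b(1+W_{st}^b)$ keeps the strong pairs from cancelling.

### 3.2 A Finite-Sample Test

We normalize by the same statistic computed within each vector. Let
$$S_k^X=\sum_{s,s'\in[p]}\Psi_k\Big(\Big(\frac m{20\sqrt\nu}\langle\mathbf A_s^b,\mathbf A_{s'}^b\rangle\Big)_{b\le 2k-1}\Big),$$
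and define $S_k^Y$ likewise. The *exponential test* rejects $H_0$ when
$$T_k>\sqrt{2k\,S_k^XS_k^Y/\alpha}\quad\text{for some }k\in\mathcal K_n. \tag{1}$$

**Theorem 1.** *For all $n,p,q,F_X$ and $F_Y$, test (1) rejects with probability at most $\alpha$ under $H_0$.*

### 3.3 Testing Power

Dependence within a vector enters the power bound through one number.

**Definition 1.** The *effective dimension* of $X$ is
$$p_*=\sup_{u\in\mathbb R^p}\Big\{\mathbb E\Big(\sum_sa_s(X^s,X'^s;u^s)\Big)^4\Big\}^{1/2}.$$
The effective dimension $q_*$ of $Y$ is defined in the same way.

Always $p_*\le p^2$. For independent coordinates, expanding the fourth power gives $p_*\le\sqrt3\,p$. If the coordinates split into $\ell$ classes, each consisting of independent variables, Minkowski's inequality gives $p_*\le\sqrt3\,\ell p$.

**Theorem 2.** *For $\alpha,\beta\in(0,1)$ there is $c=c(\alpha,\beta)>0$ such that the following holds for all $n,p,q$ and every $F_{XY}$. If $N>0$ satisfies $N\ge\sqrt{p_*q_*}$ and*
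$$\sum_{s,t}\big(e^{cnV_{st}}-1\big)\ge N, \tag{2}$$
*then test (1) rejects with probability at least $1-\beta$.*

The null hypothesis $\delta(X,Y)=0$, also considered in [1], is larger than $H_0$ and is not permutation invariant. It can be tested as well.

**Corollary 1.** *Let $N\ge\sqrt{p_*q_*}$ be a known positive bound, for example $N=pq$. Replace $S_k^XS_k^Y$ in (1) by $4^kN^2$. The resulting test has level $\alpha$ whenever $\delta(X,Y)=0$, and power at least $1-\beta$ under (2).*

### 3.4 Optimality

We now use the rank metric and assume, without loss of generality, that $p\ge q$.

**Definition 2.** A *profile* is a nonzero vector $\boldsymbol\rho$ with $\rho_1\ge\dots\ge\rho_{pq}\ge0$. The class $\mathcal A(\boldsymbol\rho)$ consists of the laws with continuous marginals whose $i$th largest $D_{st}$ is at least $\rho_i$, for every $i$. The subclass $\mathcal A_{\rm ind}(\boldsymbol\rho)$ also requires independent coordinates within $X$ and within $Y$. Put
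$$\mathcal E(x)=\sum_i(e^{x\rho_i}-1),\qquad n_{\boldsymbol\rho}(z)=\mathcal E^{-1}(z).$$

**Theorem 3.** *Let $\eta\in(0,1)$, and consider any test of $H_0$ with level $\alpha$.*

*(i) Suppose $\rho_1+q^{-1}\sum_i\rho_i\le1/32$ and $n\le\eta^2n_{\boldsymbol\rho}(\sqrt{pq})/256$. Then the power is at most $\alpha+\eta$ at some member of $\mathcal A_{\rm ind}(\boldsymbol\rho)$. This member is Gaussian, and its squared cross-correlations are the numbers $2\rho_i$ in some order.*

*(ii) Suppose $\rho_1\le1/32$ and $n\le\eta^2n_{\boldsymbol\rho}(pq)/256$. Then the power is at most $\alpha+\eta$ at some member of $\mathcal A(\boldsymbol\rho)$.*

Apart from its constant, the size condition in (i) is necessary for the class to be nonempty. Indeed $D_{st}\le1$, and for independent coordinates Bessel's inequality for the centered indicators $1\{X^s\le u^s\}$ gives $\sum_sD_{st}\le15/4$ for each $t$.

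Fix $\alpha+\beta<1$. Let $n^*(\mathcal A)$ be the least $n$ at which some test of level $\alpha$ has power at least $1-\beta$ throughout a class $\mathcal A$.

**Corollary 2.** *Under the respective conditions on $\boldsymbol\rho$ in Theorem 3,*
$$n^*\big(\mathcal A_{\rm ind}(\boldsymbol\rho)\big)\asymp n_{\boldsymbol\rho}(\sqrt{pq}),\qquad n^*\big(\mathcal A(\boldsymbol\rho)\big)\asymp n_{\boldsymbol\rho}(pq),$$
*with constants depending only on $\alpha$ and $\beta$. Test (1) attains both rates for all profiles at once.*

The hard instances in (i) are Gaussian. Hence, for independent coordinates, arbitrary nonlinear marginal dependence is no harder to detect than linear dependence with the same profile, up to constants. For these classes this answers the three questions of [15], with no bound on $(p+q)/n$.

### 3.5 Computational Complexity

For the three metrics above, order $k$ costs $O(km^2)$ operations per coordinate pair for the inner products. Evaluating $\Psi_k$ costs $O(k^2)$ more, by expanding $\prod_b(1+zw_b)$. Summing over $\mathcal K_n$ gives $O((p+q)^2n^2)$ for the whole test, including its critical values.

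## 4 Examples

Consider independent coordinates and $\delta$ dependent pairs of common strength $\rho$, within the range of Theorem 3(i).

### 4.1 Few Dependent Pairs

For fixed $\delta$, the optimal sample size is of order $\rho^{-1}\log(1+pq)$. The admissible exponential growth of the dimension therefore depends on the signal. For example, take $pq\asymp e^n$ and one Gaussian pair with a sufficiently small fixed correlation. Theorem 3(i) then rules out every consistent test that is invariant to relabeling and sign changes of coordinates. The range $pq=o(\sqrt n\,e^n)$ stated in [1] for consistency of the maximum must be restricted accordingly.

### 4.2 Many Dependent Pairs

For $\delta\ge\sqrt{pq}$, the optimal sample size is of order $\sqrt{pq}/(\delta\rho)$. Once $\delta$ falls below $\sqrt{pq}$, it grows only logarithmically in $\sqrt{pq}/\delta$. The maximum and the average both miss this gain, as the following binary version of the linear model in [1, Section 4.3] shows.

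**Theorem 4.** *Let $p=q$ and $\tau\in(0,1/2]$. Let the $X^s$ be independent fair bits, let $Y^s=X^s$ for $s\le\tau p$, and let the remaining $Y^s$ be fresh fair bits. Use the metric $|x-x'|/2$.*

*(i) If $p\ge1/\tau$, test (1) has power at least $1-\beta$ for $n\ge C(\alpha,\beta)\log(1/\tau)$.*

*(ii) Fix $n$ and let $p\to\infty$. Every sequence of level $\alpha$ tests that are nondecreasing functions of $(\mathrm{MDcor}_n,\mathrm{ADcor}_n)$ has limit superior of power at most $\alpha+n\tau/2$.*

Such combinations therefore need order $1/\tau$ observations, however they are calibrated, whereas order $\log(1/\tau)$ is enough.

## 5 Conclusion

The quantity $\sum_{s,t}(e^{nD_{st}}-1)$ governs the detection of marginal dependence. The average distance correlation corresponds to its linear term and the maximum to its largest term. A single valid test adapts to the whole sum.

The optimality is up to constants, which are large in our proofs, and we make no claim about empirical performance at small $n$. The lower bounds concern the least favorable arrangement of a profile, so special arrangements may be easier. The power theorem needs a bounded metric, and it covers unbounded data through ranks or kernels rather than through the raw Euclidean distance.

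# APPENDIX

## A1 Technical Prerequisite

The first lemma is a case of the classical permutation moment calculation [22].

**Lemma A1.** *Let $\mathbf A,\mathbf A',\mathbf B,\mathbf B'\in\mathcal U_m$, and let a uniform permutation $\pi$ act on rows and columns. Then*
$$\mathbb E\langle\mathbf A,\pi\mathbf B\rangle=0,\qquad\mathbb E\langle\mathbf A,\pi\mathbf B\rangle\langle\mathbf A',\pi\mathbf B'\rangle=\nu^{-1}\langle\mathbf A,\mathbf A'\rangle\langle\mathbf B,\mathbf B'\rangle .$$

*Proof.* The entries of $\mathbf B$ sum to zero, which gives the first identity. Put $\sigma_A=\sum_{i\ne j}\mathbf A_{ij}\mathbf A'_{ij}$ and define $\sigma_B$ likewise. Since row sums vanish, the sums of $\mathbf A_{ij}\mathbf A'_{il}$ and of $\mathbf A_{ij}\mathbf A'_{lh}$ over distinct indices are $-\sigma_A$ and $2\sigma_A$. Write $(m)_j$ for the falling factorial and sort pairs of index pairs by their overlap. The unnormalized second moment is
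$$\sigma_A\sigma_B\Big(\frac2{(m)_2}+\frac4{(m)_3}+\frac4{(m)_4}\Big)=\frac{\sigma_A\sigma_B}{\nu}.\qquad\square$$

From now on $e=(s,t)$ denotes a coordinate pair. The next lemma concerns one block and holds for every joint law.

**Lemma A2.** *Let $N\ge\sqrt{p_*q_*}$, let $\mu_e=mV_e/20$, and let $\Sigma$ be the covariance matrix of $(W_e)$. Then:*

*(a) $\mathbb EW_e=\mu_e$ and $W_e\ge-1/2$. Moreover $\sum_eV_e\le N$.*

*(b) $\operatorname{Var}(\sum_eW_e)\le N\|\mu\|_1+N^2$ and $\Sigma_{ee}\le\mu_e+1$.*

*(c) For every set $S$ of pairs, the submatrix $\Sigma_S$ satisfies $\|\Sigma_S\|_F\le\sqrt N\,\|\mu_S\|_2+N$.*

*Proof.* Let $Z_i$ be the main observations and $U_l,U'_l$ the reference vectors. Put $\hat V_e=\langle\mathbf A_s,\mathbf B_t\rangle$. U-centering removes terms of the form $f(x)+f(x')$, so we may replace the distances by $-a_s$ and $-b_t$. By the U-statistic form of the unbiased distance covariance [23], $\hat V_e$ is the average of
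$$h_e=a_{12}b_{12}-2a_{12}b_{13}+a_{12}b_{34}$$
over ordered quadruples of distinct main observations and over all pairs $(U_l,U'_{l'})$. Here $a_{ij}$ and $b_{ij}$ are the kernels evaluated at members $i,j$ of the quadruple. The last two terms have mean zero, so $\mathbb E\hat V_e=V_e$.

*Step 1: the lower bound.* Let $\phi_i,\psi_i$ be the feature vectors of $Z_i$ for the two averaged metrics. Expanding shows that $\hat V_e$ is also the average over distinct quadruples of
$$\tfrac14\langle\phi_1-\phi_2,\phi_3-\phi_4\rangle\langle\psi_1-\psi_2,\psi_3-\psi_4\rangle .$$
This expression is at most $1/4$ in absolute value, and its sum over all $m^4$ quadruples is a squared norm. Hence $\hat V_e\ge-\frac14(m^4/(m)_4-1)$. The quantity $m(m^4/(m)_4-1)$ decreases in $m$ and is below $40$ at $m=4$. Thus $\hat V_e\ge-10/m$ and $W_e\ge-1/2$.

*Step 2: two seminorms.* For a family $\xi=(\xi_e)_{e\in S}$ of square integrable variables and $j\in\{1,2\}$, define
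$$[\xi]_j^{2j}=\sum_{e,e'\in S}(\mathbb E\xi_e\xi_{e'})^j=\mathbb E\Big(\sum_{e\in S}\prod_{r=1}^j\xi_e^{(r)}\Big)^2,$$
where the $\xi^{(r)}$ are independent copies. For $j=1$ we take $S$ to be all pairs. For $j=2$ it is arbitrary, and $[\xi]_2$ increases with $S$.

Here $[\xi]_1$ is the $L^2$ norm of $\sum_e\xi_e$, and $[\xi]_2$ is the Schatten 4-norm of the operator with columns $\xi_e$. Both therefore obey the triangle inequality, and $[L\xi]_j\le\|L\|\,[\xi]_j$ for every linear map $L$ between $L^2$ spaces. If two families are mutually orthogonal, their second moment matrices add, so $[\xi+\xi']_j^2\le[\xi]_j^2+[\xi']_j^2$.

Write $a_s=a_s(X^s,X'^s;U^s)$. A product of positive semidefinite kernels is positive semidefinite, so $\mathbb E\,a_{s_1}a_{s_2}a_{s_3}a_{s_4}\in[0,1]$. Consequently
$$\mathbb E\Big(\sum_s\prod_{r\le j}a_s^{(r)}\Big)^4=\sum_{s_1,\dots,s_4}(\mathbb E\,a_{s_1}a_{s_2}a_{s_3}a_{s_4})^j\le\mathbb E\Big(\sum_sa_s\Big)^4\le p_*^2 .$$
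The same holds for $Y$. Let $\xi$ be any of the three product families appearing in $h$. Its sum over all pairs factors into a sum over $s$ times a sum over $t$, so Cauchy–Schwarz gives $[\xi]_j^j\le N$. In particular $\sum_eV_e\le N$, which completes (a), and $[h]_j\le4N^{1/j}$.

*Step 3: the Hoeffding decomposition.* Let $g_e$, $g'_e$ and $g''_e$ be the conditional expectations of $a_{12}b_{12}$ given $Z_1$, $U$ and $U'$ respectively. The other two terms of $h_e$ have zero expectation given any single variable. We thus have the orthogonal decomposition
$$\hat V-V=\frac2m\sum_i\big(g(Z_i)-V\big)+\frac1m\sum_l\big(g'(U_l)-V\big)+\frac1m\sum_l\big(g''(U_l')-V\big)+R .$$
Consider the Hoeffding component of the symmetrized kernel with degrees $(c_1,c_2,c_3)$ in the three samples. Averaging multiplies its squared norm by
$$\binom4{c_1}\binom m{c_1}^{-1}m^{-c_2-c_3}\le(4/m)^{c_1+c_2+c_3}.$$
The remainder contains only total degrees of at least two. Hence the linear map $h_e\mapsto R_e$ has norm at most $4/m$, and $[R]_j\le16N^{1/j}/m$.

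*Step 4: the linear terms.* We claim that each of $[g]_j^{2j}$, $[g']_j^{2j}$ and $[g'']_j^{2j}$ is at most $N\|V_S\|_j^j$.

Let $H_e=\mathbb E[a_{12}b_{12}\mid Z_1,Z_2]$, and let $H$ be the integral operator on $L^2(F_{XY}^{\otimes j})$ with kernel $\sum_{e\in S}H_e^{\otimes j}$. It is positive semidefinite, with Hilbert–Schmidt norm $[(H_e)]_j^j\le N$. Therefore
$$[g]_j^{2j}=\|H1\|^2\le N\langle1,H1\rangle=N\|V_S\|_j^j .$$
Next, $0\le g'_e(u)\le1$, and $\sum_eg'_e(u)\le N$ for every $u$ by Cauchy–Schwarz and Definition 1. So $\sum_{e\in S}\prod_{r\le j}g'_e(U_r)$ lies in $[0,N]$ and has mean $\|V_S\|_j^j$. Its second moment is then at most $N\|V_S\|_j^j$. The argument for $g''$ is the same.

Combining Steps 3 and 4,
$$[W-\mu]_j^2\le\frac{m^2}{400}\Big(\frac6mN^{1/j}\|V_S\|_j+\frac{256}{m^2}N^{2/j}\Big)\le N^{1/j}\|\mu_S\|_j+N^{2/j}.$$
The case $j=2$ is (c), and $j=1$ is the first part of (b). Applying the latter to a single pair, for which $N=1$ is allowed, bounds $\Sigma_{ee}$. $\square$

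The lower bound needs a random cross-covariance matrix that has prescribed entry sizes and is always small in operator norm. Independent rows do not guarantee this. We instead sample rows using the upper barrier of Batson, Spielman and Srivastava [24]; see also [25] for its use with random vectors.

**Lemma A3.** *Let $w_1,\dots,w_p\in\mathbb R^q$ have squared norms $\theta_s$, with maximum $\bar\theta>0$. There are random vectors $v_s$, each obtained from $w_s$ by permuting entries and changing signs, such that always*
$$\Big\|\sum_sv_sv_s^\top\Big\|\le4\bar\theta+\frac4q\sum_s\theta_s .$$
*Given $v_1,\dots,v_{s-1}$, the law of $v_s$ is symmetric and its second moment matrix is at most $2\theta_sI/q$.*

*Proof.* Put $\Phi_u(A)=\operatorname{tr}(uI-A)^{-1}$. For the running sum $A$ of the $v_sv_s^\top$ we maintain $A\prec uI$ and $\Phi_u(A)\le q/(4\bar\theta)$, starting from $A=0$ and $u=4\bar\theta$. If $\theta_s=0$, take $v_s=0$. Otherwise put
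$$u'=u+4\theta_s/q,\qquad K=(u'I-A)^{-1},\qquad\Delta=\Phi_u(A)-\Phi_{u'}(A)\ge(u'-u)\operatorname{tr}K^2 .$$
A uniform signed permutation $v$ of $w_s$ has $\mathbb Evv^\top=\theta_sI/q$. Hence the nonnegative even function
$$\ell(v)=v^\top K^2v/\Delta+v^\top Kv$$
has mean at most $1/4+1/4$. Draw $v_s$ from the law of $v$ conditioned on $\ell(v)\le1$. This event is symmetric and has probability at least $1/2$, which gives the stated conditional properties.

On this event $v^\top Kv<1$, so $A+vv^\top\prec u'I$. By the Sherman–Morrison formula,
$$\Phi_{u'}(A+vv^\top)=\Phi_{u'}(A)+\frac{v^\top K^2v}{1-v^\top Kv}\le\Phi_u(A).$$
Both invariants persist with $u'$ in place of $u$, and the final value of $u$ is the claimed bound. $\square$

## A2 Theorem Proofs

### Proof of Theorem 1

Fix $k$. Write $T_k=\sum_IT_I$ and $S_k^X=\sum_IS_I^X$ according to the sets $I$ in $\Psi_k$. Each $S_I^X$ is a positive multiple of $\|\sum_s\bigotimes_{b\in I}\mathbf A_s^b\|^2$, so it is nonnegative, and so is $S_I^Y$.

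Permute the $y$-parts of the main observations independently within each block. Under $H_0$ this preserves the law of the data, and it never changes $S_k^X$ or $S_k^Y$. By Lemma A1, averaging over these permutations gives $\mathbb E_\pi T_IT_J=0$ for $I\ne J$ and $\mathbb E_\pi T_I^2=S_I^XS_I^Y$. Hence $\mathbb E_\pi T_k^2\le S_k^XS_k^Y$.

By Markov's inequality, order $k$ rejects with probability at most $\alpha/(2k)$. These bounds sum to at most $\alpha$ over $k=1,2,4,\dots$. $\square$

### Proof of Theorem 2

Set
$$\gamma=\frac\beta4,\qquad\Lambda=\frac4{\gamma\sqrt\alpha},\qquad A=\frac{1200\Lambda}\gamma,\qquad M=\frac{1024}\gamma,\qquad c=\frac1{600\,\mathrm eK},$$
where $\mathrm e$ is Euler's number and $K\ge2AM$ is chosen at the end of Step 5. We show that some $k\in\mathcal K_n$ satisfies
$$\mathbb P(T_k>\Lambda^kN)\ge1-2\gamma. \tag{3}$$

*Step 1: finding the scale.* Put $x_e=nV_e$. Condition (2) reads $\sum_{j\ge1}c^j\|x\|_j^j/j!\ge N$, so the $j$th term is at least $2^{-j}N$ for some $j$. Since $j!\ge(j/\mathrm e)^j$,
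$$\|x\|_j^j\ge N(300Kj)^j. \tag{4}$$
Also $\|x\|_j^j\le n^j\sum_eV_e\le n^jN$, so $n\ge300Kj$. Hence every power of two $k\le2j$ lies in $\mathcal K_n$. For such $k$ we have $m\ge2n/(15k)$, and so
$$x_e/(150k)\le\mu_e\le x_e. \tag{5}$$

*Step 2: the case $\|x\|_1\ge AN$.* Take $k=1$, so that $\|\mu\|_1\ge AN/150$. By Lemma A2(b) and Chebyshev's inequality,
$$\mathbb P\big(T_1<\|\mu\|_1/2\big)\le1200/A\le\gamma .$$
As $AN/300>\Lambda N$, (3) follows.

Assume from now on that $\|x\|_1<AN$. Let $k$ be the least power of two with $k\ge\max(j,2)$, so $j\le k\le2j$. Call a pair *strong* if $\mu_e>M$ and *weak* otherwise, and split $T_k=T^{\rm strong}+T^{\rm weak}$ accordingly.

*Step 3: the weak pairs.* Let $\Gamma=(\mathbb EW_eW_{e'})$, restricted to the weak pairs. On these pairs $\sum\mu_e^2\le MAN$, so Lemma A2 gives
$$\|\Gamma\|_F\le MAN+\sqrt{MA}\,N+N\le3MAN,\qquad|\Gamma_{ee'}|\le M^2+M+1\le4M^2 .$$
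The blocks are independent. For $|I|=i\ge2$ it follows that
$$\mathbb E\Big(\sum_{e\ \rm weak}\prod_{b\in I}W_e^b\Big)^2=\sum_{e,e'}\Gamma_{ee'}^{\,i}\le(3MAN)^2(4M^2)^{i-2}\le A^2N^2(2M)^{2i}.$$
There are $4^{k-1}$ sets $I$ in $\Psi_k$, each with $2\le i<2k$. Hence $\mathbb E|T^{\rm weak}|\le AN(4M)^{2k}$, and with probability at least $1-\gamma$,
$$T^{\rm weak}\ge-(A/\gamma)(4M)^{2k}N. \tag{6}$$

*Step 4: the strong pairs.* Let $Z=\sum_{e\ \rm strong}\mu_e^{3k/2-1}$. Since $3k/2-1\ge k\ge j$, (4) and (5) give
$$Z\ge\|\mu\|_j^j-M^{j-1}AN\ge N(K^j-AM^{j-1})\ge NK^{k/2}/2. \tag{7}$$
Write $\Psi_k(W_e^1,\dots,W_e^{2k-1})=P_e-Q_e$, where
$$P_e=\prod_b(1+W_e^b),\qquad Q_e=\sum_{|I|<k}\prod_{b\in I}W_e^b .$$
Every factor of $P_e$ is at least $1/2$, so $P_e>0$ always.

Call block $b$ *bad* for a strong pair $e$ if $W_e^b<\mu_e/2$. By Chebyshev's inequality this has probability at most $8/M$. Call $e$ *good* if it has at most $k/2$ bad blocks. By Markov's inequality, $e$ fails to be good with probability at most $32/M$. A good pair has $P_e\ge4^{-k}\mu_e^{3k/2-1}$.

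By Markov's inequality again, the good pairs carry at least half of $Z$ except with probability $64/M$. No independence between pairs is used here. On that event $\sum_{e\ \rm strong}P_e\ge4^{-k}Z/2$.

Next, $W_e\ge-1/2$ gives $\mathbb E|W_e|\le\mu_e+1\le2\mu_e$. Therefore
$$\mathbb E\sum_{e\ \rm strong}|Q_e|\le\sum_{e\ \rm strong}(8\mu_e)^{k-1}\le8^{k-1}M^{-k/2}Z .$$
So $\sum|Q_e|$ exceeds $4^{-k}Z/4$ with probability at most $\frac12(32/\sqrt M)^k\le512/M$. Altogether, with probability at least $1-576/M\ge1-\gamma$,
$$T^{\rm strong}\ge4^{-k}Z/4. \tag{8}$$

*Step 5: combining the two parts.* By (6), (7) and (8), with probability at least $1-2\gamma$,
$$T_k\ge N\Big\{\tfrac18\big(\sqrt K/4\big)^k-(A/\gamma)(16M^2)^k\Big\}.$$
Choose $K$, depending only on $\alpha$ and $\beta$, so large that the expression in braces exceeds $\Lambda^k$ for all $k\ge2$. This proves (3).

*Step 6: the critical value.* Let $\hat a_s$ be $a_s$ averaged over the reference values of a block. By unbiasedness given those values,
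$$\mathbb E\langle\mathbf A_s^b,\mathbf A_{s'}^b\rangle=\mathbb E\,\hat a_s\hat a_{s'}\in[0,1].$$
These numbers sum to $\mathbb E(\sum_s\hat a_s)^2\le p_*$. Since $m/(20\sqrt\nu)\le1/7$, independence of the blocks gives $\mathbb ES_k^X\le4^{k-1}7^{-k}p_*\le p_*$. Likewise $\mathbb ES_k^Y\le q_*$.

With probability at least $1-2\gamma$, the right side of (1) is therefore at most $\sqrt{2k/\alpha}\,N/\gamma\le\Lambda^kN$. Together with (3), the test rejects with probability at least $1-4\gamma=1-\beta$. $\square$

### Proof of Corollary 1

If $\delta(X,Y)=0$, then $\mu=0$, so the terms $T_I$ are orthogonal. Lemma A2 gives $\mathbb ET_1^2\le N^2$, $\|\Sigma\|_F\le N$ and $|\Sigma_{ee'}|\le1$. Hence $\mathbb ET_I^2=\sum_{e,e'}\Sigma_{ee'}^{|I|}\le N^2$ for every nonempty $I$, and $\mathbb ET_k^2\le4^kN^2$. The level follows as in Theorem 1. The power follows from (3), because $2^k\sqrt{2k/\alpha}\le\Lambda^k$. $\square$

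### Proof of Theorem 3

In each part we construct a null law and a finite mixture of alternatives whose likelihood ratio $\mathcal L$ satisfies $\mathbb E_0\mathcal L^2\le e^{\eta^2}$. Their total variation distance is then at most $\frac12(e^{\eta^2}-1)^{1/2}\le\eta$, which proves the claim.

**Part (i).** *Step 1: the prior.* Deal the profile into $p$ rows by setting
$$w_j=\big(\sqrt{2\rho_j},\sqrt{2\rho_{j+p}},\dots,\sqrt{2\rho_{j+(q-1)p}}\big),\qquad j\in[p].$$
Let $\theta_j=\|w_j\|^2$ and $\sigma=p^{-1}\sum_i\rho_i$. For $l\ge1$, the entry $\rho_{j+lp}$ is at most the average of $\rho_{(l-1)p+1},\dots,\rho_{lp}$. Hence
$$\theta_j\le2\rho_j+2\sigma\le1/16. \tag{9}$$

Draw a uniform permutation $\pi$ of $[p]$ and apply Lemma A3 to $w_{\pi(1)},\dots,w_{\pi(p)}$. Let $R$ be the $p\times q$ matrix with rows $v_s$. Then
$$\|R\|^2\le16\Big(\rho_1+q^{-1}\sum_i\rho_i\Big)\le\frac12 .$$
Given $R$, let $X$ and $Y$ be jointly Gaussian, each with identity covariance, and with cross-covariance $R$. The null is $R=0$.

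For a standard Gaussian pair with correlation $r$, Hoeffding's covariance identity and the formula for Spearman's correlation give
$$\iint(F_{X^sY^t}-F_{X^s}F_{Y^t})\,dF_{X^s}\,dF_{Y^t}=\frac{\arcsin(r/2)}{2\pi}.$$
By Jensen's inequality, $D_{st}\ge90r^2/(16\pi^2)\ge r^2/2$. Every law in the prior thus belongs to $\mathcal A_{\rm ind}(\boldsymbol\rho)$.

*Step 2: revealing one row at a time.* Let $(\pi',R')$ be an independent copy of $(\pi,R)$. The standard Gaussian integral (see [17, Lemma 6]) gives
$$\mathbb E_0\mathcal L^2=\mathbb E\det(I-R^\top R')^{-n}.$$
Put $M_s=\sum_{i\le s}v_iv_i'^\top$, so that $\|M_s\|\le1/2$ and $M_p=R^\top R'$. With $G=(I-M_{s-1})^{-1}$ we have $\|G\|\le2$ and
$$\det(I-M_s)=\det(I-M_{s-1})(1-z),\qquad z=v_s'^\top Gv_s .$$

Condition on $\pi$, $\pi'$ and the first $s-1$ rows of both matrices. Write $\theta=\theta_{\pi(s)}$, $\theta'=\theta_{\pi'(s)}$ and $\bar z=2\sqrt{\theta\theta'}$. Then $z$ is symmetric, $|z|\le\bar z\le1/8$, and Lemma A3 gives
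$$\mathbb Ez^2\le\frac{4\theta\theta'}{q^2}\|G\|_F^2\le\frac{4\bar z^2}q .$$
Hence $\mathbb Ez^{2l}\le4\bar z^{2l}/q$ for all $l\ge1$.

Expand $(1-z)^{-n}=\sum_lc_lz^l$, where $c_l$ counts multisets of size $l$ from $[n]$. A multiset of size $2l$ is a union of two of size $l$, so $c_{2l}\le c_l^2$. Consequently
$$\mathbb E(1-z)^{-n}\le1+\frac4q\sum_{l\ge1}c_l^2(2\theta)^l(2\theta')^l\le1+\frac4q\big\{(1-2\theta)^{-n}-1\big\}\big\{(1-2\theta')^{-n}-1\big\}.$$
With $f_j=e^{4n\theta_j}-1$, the right side is at most $1+4f_{\pi(s)}f_{\pi'(s)}/q$.

*Step 3: averaging over the permutations.* Iterate the last bound over $s$ and expand the resulting product. Let $\bar f$ be the average of the $f_j$. By Maclaurin's inequality, the mean product of $l$ of the $f_j$ drawn without replacement is at most $\bar f^{\,l}$. Therefore
$$\mathbb E_0\mathcal L^2\le\mathbb E\prod_s\Big(1+\frac4qf_{\pi(s)}f_{\pi'(s)}\Big)\le\Big(1+\frac{4\bar f^2}q\Big)^p\le\exp\Big\{\frac{4(\sum_jf_j)^2}{pq}\Big\}. \tag{10}$$

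Since $\mathcal E$ is convex and vanishes at zero, the assumption on $n$ gives $\mathcal E(16n)\le\eta\sqrt{pq}/3$. Also $16n\sigma p\le\mathcal E(16n)\le p$, which implies $p(e^{16n\sigma}-1)\le2\mathcal E(16n)$. By (9) and convexity of the exponential,
$$\sum_jf_j\le\frac12\sum_{j\le p}(e^{16n\rho_j}-1)+\frac p2(e^{16n\sigma}-1)\le\frac32\mathcal E(16n)\le\frac\eta2\sqrt{pq}.$$
Substituting into (10) gives $\mathbb E_0\mathcal L^2\le e^{\eta^2}$.

**Part (ii).** Let $x=n_{\boldsymbol\rho}(pq)$. From $i(e^{x\rho_i}-1)\le pq$ we get $\rho_i\le\log(2pq/i)/x$. Put $L=\lfloor\log_4p\rfloor$ and $g_l=\lfloor p4^{-l}\rfloor$, so that $g_0=p$ and $g_{L+1}=0$. Then
$$\rho_i\le4(l+1)/x\qquad\text{for }qg_{l+1}<i\le qg_l,\quad0\le l\le L. \tag{11}$$
Indeed, $2pq/i\le4^{l+2}$ when $l<L$, and $2pq\le2\cdot16^{L+1}$ when $l=L$.

Let $r_l=\min\{1,32(l+1)/x\}^{1/2}$. The prior draws independent indices $J_l$, uniform on $[2^l]$, for $0\le l\le L$. Fix disjoint groups $G_{lj}\subset[p]$ of size $g_l$, for $1\le l\le L$ and $j\in[2^l]$. They fit because $\sum_{l\ge1}2^lg_l\le p$. Each observation is generated as follows.

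1. Draw a fair sign $\zeta$. Given $\zeta$, draw independent signs $\epsilon_{lj}$, for $0\le l\le L$ and $j\in[2^l]$, with means $r_l\zeta\,1\{j=J_l\}$.
2. For $s\in G_{lj}$, let $\epsilon^s$ equal $\epsilon_{lj}$ or $\epsilon_{01}$ according to an independent fair coin. For all other $s$, let $\epsilon^s=\epsilon_{01}$.
3. Set $X^s=\epsilon^s\omega_s$ and $Y^t=\zeta\omega'_t$, where the $\omega_s,\omega_t'$ are independent uniform variables on $(0,1)$.

The null sets every $r_l$ to zero, which makes $X$ and $Y$ independent.

If $\mathbb E\epsilon^s\zeta=r$, the copula of $(X^s,Y^t)$ is $uv+r\min(u,1-u)\min(v,1-v)$, so $D_{st}=5r^2/8$. Every coordinate has $r\ge r_0/2$, and those in $G_{lJ_l}$ have $r\ge r_l/2$. For each $l$, at least $qg_l$ pairs therefore have
$$D_{st}\ge5r_l^2/32=\min\{5/32,\ 5(l+1)/x\}.$$
By (11) and $\rho_1\le1/32$, the law belongs to $\mathcal A(\boldsymbol\rho)$.

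Steps 2 and 3 are the same under all hypotheses, so it suffices to bound the second moment for the signs in step 1. Their likelihood ratio per observation is $\prod_l(1+r_l\zeta\epsilon_{lJ_l})$. With $\kappa=32n/x\le\eta^2/8$,
$$\mathbb E_0\mathcal L^2\le\prod_{l=0}^L\Big[1+2^{-l}\big\{(1+r_l^2)^n-1\big\}\Big]\le\exp\Big\{\kappa\sum_{l\ge0}(l+1)2^{-l}e^{(l+1)/8}\Big\}\le e^{7\kappa}\le e^{\eta^2}.\qquad\square$$

### Proof of Corollary 2

The lower bounds follow from Theorem 3 with $\eta=(1-\alpha-\beta)/2$.

On either class, the left side of (2) is at least $\mathcal E(cn/90)$. By convexity, this is at least $2z$ once $n\ge180\,n_{\boldsymbol\rho}(z)/c$. Apply Theorem 2 with $N=2z$, taking $z=\sqrt{pq}$ on $\mathcal A_{\rm ind}(\boldsymbol\rho)$ and $z=pq$ on $\mathcal A(\boldsymbol\rho)$. In both cases the condition on $\boldsymbol\rho$ gives $\mathcal E(1)<z$. So $n_{\boldsymbol\rho}(z)>1$, and rounding to an integer changes only the constant. $\square$

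### Proof of Theorem 4

(i) At least $\tau p/2$ pairs have $V_{ss}=1/16$. Apply Theorem 2 with $N=\sqrt3\,p$.

(ii) We compare the model with the null $\tau=0$. We may assume $n\ge4$, since both statistics are otherwise defined to be zero. For a column $x\in\{0,1\}^n$, let $\mathbf c(x)\in\mathcal U_n$ be its U-centered matrix scaled to unit norm, or zero if that matrix vanishes.

A column with exactly two ones has $\mathbf c(x)\ne0$, because its off-diagonal distances are not of the form $f_i+f_j$. As $p\to\infty$, a fixed such column occurs in both samples with probability tending to one. Hence $\mathbb P(\mathrm{MDcor}_n=1)\to1$ under both laws.

By exchangeability and Lemma A1, $\mathbf c$ of a uniform column has mean zero and covariance $\sigma_n^2I$ on $\mathcal U_n$, with $\sigma_n>0$. Write $\mathbf X^s,\mathbf Y^t$ for the sample columns. The central limit theorem gives
$$p\cdot\mathrm{ADcor}_n=\Big\langle\frac1{\sqrt p}\sum_s\mathbf c(\mathbf X^s),\frac1{\sqrt p}\sum_t\mathbf c(\mathbf Y^t)\Big\rangle\xrightarrow{D}\sigma_n^2\big\langle G,\ \tau G+\sqrt{1-\tau^2}\,G'\big\rangle,$$
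where $G,G'$ are independent standard Gaussian vectors of dimension $\nu=n(n-3)/2$. The limit law is continuous, so the distribution functions converge uniformly.

The Kullback–Leibler divergence of $(G,\tau G+\sqrt{1-\tau^2}G')$ from $(G,G')$ is $-\frac\nu2\log(1-\tau^2)\le n^2\tau^2/2$. By Pinsker's inequality, the two limit laws are within $n\tau/2$ in total variation. On the event $\mathrm{MDcor}_n=1$, the test is a monotone function of $\mathrm{ADcor}_n$. Its power therefore exceeds its size by at most $n\tau/2+o(1)$. $\square$
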